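# SHARP TAIL-PROTECTION RADII FOR COMBINING QUANTILE-ANCHORED FORECASTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An online combination of forecasts can score as well as its best member and still be poorly calibrated. Quantile-anchored source transfer (QAST) limits the increase in the combined-ratio supremum distance (CRSD) to $(1-\kappa)h$, where $\kappa$ is the retained baseline fraction and $h$ is the largest spacing of protected levels. We determine how far this radius can be lowered by rules whose continuous CDF stays between those of the transferred candidates. We take at least two sources, compare with the best-calibrated candidate in hindsight, and require sublinear regret for an integrated cell-conditional Brier score. The optimal asymptotic worst-case radius is $(1-\kappa)h$ for linear pools and $\min\{1-\kappa,1/4\}h$ for randomized rules. For deterministic rules it tends to $\min\{1-\kappa,(2-\kappa)/4\}h$ as the number of sources grows. The last two radii are attained with constant regret. We also find the corresponding randomized and deterministic radii when the score is ignored. Both remain positive.

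## 1 INTRODUCTION

Prediction with expert advice gives an aggregate whose score is almost that of the best expert. It makes no such promise about calibration. In Example 2.1, the best-scoring combination of a calibrated baseline and one source has calibration error at least $1/4$. We ask how much of this loss is unavoidable.

Our starting point is QAST (Anonymous, 2027). It makes every source agree with a baseline at selected tail quantiles, mixes in a fraction $\kappa$ of the baseline, and averages the resulting candidates. Whatever the weights, the CRSD of the average is within $(1-\kappa)h$ of the baseline's. That paper proves sharpness using prescribed weights on a path with one exceedance. It also gives an iid example in which learning recovers the CRSD of the better candidate. Neither result says whether a better learning rule could always do so, or could at least shrink the radius.

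Our main result settles these questions for *combination rules*, whose continuous CDF lies between the smallest and largest candidate CDFs. Suppose the rule must have sublinear regret for the integrated form of QAST's score. Then the optimal radius depends on the kind of rule (Theorem 3.1). For many sources and small $\kappa$, it approaches
$$h\ \text{ for linear pools},\qquad h/2\ \text{ for deterministic rules},\qquad h/4\ \text{ for randomized rules}.$$
Thus no choice of weights with sublinear regret improves QAST's radius, while a nonlinear rule can improve it by a factor of up to four.

We next give finite-sample guarantees. Our two rules have constant score regret, and their calibration bounds do not depend on the number of sources. The bounds hold against every sequence of combinations, even one chosen after the outcomes are known (Theorem 4.1).

The matching lower bounds for linear pools and randomized rules use iid exceedances. Further constructions show that giving up the score does not remove the obstruction: with two or more sources, no combination rule can always be as calibrated as its best candidate (Theorem 5.1).

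### 1.1 Related work

Allen et al. (2025) introduce the combined ratio. The closest work is Anonymous (2027), from which we take the candidates, the protection question and Lemma A.1. Gneiting & Ranjan (2013) show that linear pooling of distinct calibrated forecasts causes overdispersion. Hamill (2001) observes that opposite conditional biases can produce a flat rank histogram, an effect that our examples exploit. Gasparin & Ramdas (2024) merge prediction sets online with miscoverage at most $2\alpha$, assuming that every input is valid and that weights and errors are negatively correlated. We assume no candidate is calibrated.

Online recalibration can make calibration error vanish with small regret (Deshpande et al., 2023; Marx et al., 2024; Ding et al., 2025). Liu et al. (2026) improve the dependence on the number of quantile levels, and Hu et al. (2026) obtain optimal rates for recalibrating a predictor under squared loss. These methods may overrule a forecast on which all inputs agree. Our lower bounds show that leaving the range of the inputs is necessary. We know of no earlier determination of the optimal excess calibration error within that range.

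The upper bounds use defensive forecasting (Vovk et al., 2005) in the supermartingale form of Chernov et al. (2010), with smoothed tests as in Kakade & Foster (2008). Their leading regret constant is that of V'yugin & Trunov (2019). Our additions are tests that can be passed without leaving the candidates' range, and a derandomization that loses exactly as much as the lower bound requires for many sources. One lower bound uses a common prefix with two continuations, a device familiar from Mannor et al. (2009).

## 2 Forecasts and protection radii

**Candidates.** Fix a threshold $v$, levels $0=q_0<\dots<q_J=1$ and $\kappa\in(0,1)$. Put
$$h_j=q_j-q_{j-1},\qquad h=\max_j h_j,\qquad d=1-\kappa .$$
At date $t$, the baseline gives probability $p_t>0$ to an exceedance $\{Y_t>v\}$. Its excess quantiles at the levels $q_j$ cut $(v,\infty)$ into $J$ left-open cells. Each of $K$ transferred sources keeps $p_t$ and the cell probabilities. Within a cell, candidate $k$ has conditional CDF
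$$Q_k=\kappa Q_0+dR_k,\qquad 0\le k\le K,$$
where $R_0=Q_0$ is the baseline's conditional CDF and $R_k$ is that of raw source $k$. We suppress date and cell indices. We identify the closure of each cell, including $\infty$ for the last, with $[0,1]$ by an increasing homeomorphism.

**Assumption 2.1 (Continuous tails).** *In every cell, $R_0,\dots,R_K$ are continuous CDFs on $[0,1]$ that vanish at zero, and $Q_0(y)>0$ for $y>0$.*

QAST's regularity assumption implies this one. The envelope $a=\min_kQ_k$, $b=\max_kQ_k$ satisfies
$$\kappa Q_0\le a\le b\le\kappa Q_0+d. \tag{1}$$

**Rules.** A *combination* keeps $p_t$ and the cell probabilities and, in each cell, has a continuous conditional CDF $F$ with $a\le F\le b$. Examples include quantile averages, pointwise medians and the *linear pools* $F=\sum_kw_kQ_k$, with simplex weights, used by QAST. The distribution below $v$ plays no role.

A rule sees the past and the current candidates, and then issues a combination, possibly at random. The environment may adapt to the past, but it chooses $Y_t$ without seeing the rule's random draw at date $t$.

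**Calibration and score.** An exceedance at position $y$ of cell $j$ has *local* probability integral transform (PIT) $F(y)\in(0,1]$. Its *excess PIT* is $q_{j-1}+h_jF(y)$. After $n$ dates, let $N$ be the number of exceedances and $D=\sum_{t\le n}p_t$. For a forecast sequence $i$, let $A_i(q)$ count its excess PITs that are at most $q$. Its error curve and CRSD are
$$e_i(q)=A_i(q)/D-q,\qquad C_i(n)=\sup_{q\in[0,1]}|e_i(q)|.$$
The index $i=A$ denotes the rule's forecasts. We score an exceedance by
$$s(F,y)=\int_0^1\big(F(x)-\mathbf 1\{y\le x\}\big)^2\,dQ_0(x). \tag{2}$$
Other dates score zero, and $L_i(n)$ is the cumulative score. This is the limit of QAST's midpoint-node score as the nodes become dense. For a baseline that is uniform on the cell, it is the continuous ranked probability score on $[0,1]$.

**Radii.** Fix $p\in(0,1]$ and take suprema over environments with $p_t\equiv p$. The *radius* of a rule is
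$$\limsup_{n\to\infty}\ \sup\ \mathbb E\Big[C_A(n)-\min_{0\le k\le K}C_k(n)\Big].$$
Its *baseline radius* has $C_0(n)$ in place of the minimum. Unlike QAST's two-sided bound, these quantities penalize only deterioration. A rule is *no-regret* if $\sup\max_k\mathbb E[L_A(n)-L_k(n)]\le o(n)$.

**Example 2.1 (The best score can spoil calibration).** Take $p=1$, $J=1$, $\kappa=1/2$ and $Q_0(y)=y$. On half of the dates, the outcome is uniform on $(0,1/2)$ and the source agrees with the baseline. On the others, the outcome is uniform on $(1/2,1)$ and the transferred source is $\max\{2y-1,\,y/2\}$. The baseline's PIT is uniform. On both kinds of date, the source has the least expected score of any combination (Lemma A.2). Yet its PIT is at most $1/2$ with probability $3/4$.

## 3 The optimal radii

**Theorem 3.1 (Optimal protection).** *Under Assumption 2.1, fix the levels, $\kappa\in(0,1)$, $p\in(0,1]$ and $K\ge2$, and use the score (2). The infimum of the radius over each class of rules, divided by $h$, is as follows.*

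| Class of rules | No-regret required | No score requirement |
|---|---|---|
| Linear pools, with or without random weights | $d$ | not determined here |
| Deterministic combination rules, $K\to\infty$ | $\min\{d,(1+d)/4\}$ | $d/2$ |
| Randomized combination rules | $\min\{d,1/4\}$ | $\min\{d/2,1/4\}$ |

*For finite $K$, the deterministic entries are upper bounds that exceed the true values by at most $2d/(K-1)$. The other three entries are exact for every $K\ge2$.*

*Among no-regret rules, the least baseline radius is $dh$ for linear pools. For randomized combination rules it is $\gamma(1-\gamma)h$, where $\gamma=\min\{1/2,d/\kappa\}$.*

Appendix C derives this theorem from the next two sections.

For $\kappa<2/3$, the three no-regret entries are distinct. For $\kappa\ge3/4$, which covers all of QAST's experiments, they all equal $d$. In that range only the comparison with the baseline can be improved while keeping sublinear regret. At $\kappa=3/4$, the baseline radius falls from $h/4$ to exactly $2h/9$.

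## 4 Attaining the radii with constant regret

Choose a prior $\pi_k>0$ on the candidates. For $\beta\in(0,1]$, put
$$\Delta_n(\beta)=\inf_{\ell\in\{1/2,1/4,\dots\}}\Big\{6h\ell+\frac{\ell N}{D}+\frac1{\ell D}\log\frac{8J}{\beta\ell^2}\Big\}.$$
When $N=O(D)$ and $D\to\infty$, with $J$ and $\beta$ fixed, this is $O(\sqrt{\log D/D})$.

**Theorem 4.1 (Protection against every combination in hindsight).** *Under Assumption 2.1, with arbitrary $p_t>0$, there are a randomized combination rule, with $\theta=1$, and a deterministic one, with $\theta=1+d$, that satisfy*
$$L_A(n)-L_k(n)\le\tfrac12\log\frac{4}{\beta\pi_k}, \tag{3}$$
$$|e_A(q_{j-1}+h_ju)|\le C_B(n)+\theta u(1-u)h_j+\Delta_n(\beta). \tag{4}$$
*These bounds hold simultaneously for all $n,k,j$, all $u\in[0,1]$ and all sequences $B$ of combinations. For the deterministic rule they hold on every path with $\beta=1$. For the randomized rule they hold with probability at least $1-\beta$, and (3) also holds in expectation with $\beta=1$.*

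For instance, let $J=1$ and $D\to\infty$, and suppose one unknown candidate has vanishing CRSD. The randomized rule then keeps $A_A(q)/D$ asymptotically between $q^2$ and $2q-q^2$. These are the CDFs of the maximum and the minimum of two independent uniform variables.

*Proof sketch.* Write $\operatorname{clip}(x;a,b)=\max\{a,\min\{x,b\}\}$. A forecaster who knew a continuous outcome law $G$ would issue $\operatorname{clip}(G;a,b)$. Its PIT is $\operatorname{clip}(U;a(Y),b(Y))$, where $U=G(Y)$ is uniform. All three arguments increase with $Y$, so the PIT is at most $u$ with probability at most
$$\max\{u,\mathbb P(b(Y)\le u)\}\le u+(1-u)\,\mathbb P(b(Y)\le u).$$
The right side is linear in $G$. A fixed-point argument can therefore enforce the inequality over time without knowledge of $G$. For the deterministic rule, we truncate the tests so that every mixture of them first decreases and then increases in the PIT. Randomization is then unnecessary, at the cost of the factor $1+d$. Appendix A gives the proof. □

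## 5 Lower bounds

**Theorem 5.1 (Unavoidable calibration loss).** *Fix the levels, $\kappa\in(0,1)$, $p\in(0,1]$ and $K\ge2$, and use the score (2). The following hold even if the rule knows the horizon and the baseline has a fixed uniform tail.*

*(a) Every no-regret linear pool has baseline radius at least $dh$.*

*(b) Every no-regret combination rule has baseline radius at least $\gamma(1-\gamma)h$ and radius at least $\min\{d,1/4\}h$.*

*(c) Every combination rule has radius at least $\min\{d/2,1/4\}h$.*

*(d) Every deterministic combination rule has radius at least $(\rho-2d/(K-1))h$ with $\rho=d/2$. If the rule is no-regret, this holds with $\rho=\min\{d,(1+d)/4\}$.*

For $\kappa>1/2$, the second bound in (b) needs only $\kappa Q_0\le F\le\kappa Q_0+d$. It therefore covers every no-regret rule with values in QAST's protected class, including rules that leave the envelope.

*Proof sketch.* In (a), a sharp but slightly biased source attracts all the weight. Part (b) extends Example 2.1. In (c), two sources disagree at first, and later unanimous dates can make either one calibrated. In (d), the environment repeatedly places the outcome at the rule's median, with the sources arranged so that this disturbs at most one of them per date. This costs the rule about $dh/2$. For a no-regret rule, a second phase adds about $\min\{\kappa/4,d/2\}h$ at the same level. Appendix B gives the proofs. □

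## 6 Discussion

QAST's radius is optimal for no-regret linear pools. For many sources and $\kappa<2/3$, nonlinear combination lowers it, and randomization lowers it further. A positive radius remains for every combination rule. To match the calibration of its best input on all sequences, a forecaster must sometimes leave the range of its inputs.

Our rules solve a fixed-point problem at each date, and we make no claim about their running time. They keep the exceedance probability, the protected counts and the sure bound $dh$, but need not contain $\kappa Q_0$ as a mixture component. The regret statements concern the integrated score (2), not a fixed finite set of nodes. The optimal radius of linear pools without a score requirement remains open, as do the exact deterministic radii for fixed $K$.

## APPENDIX

Appendix A constructs the two rules and proves Theorem 4.1. Appendix B proves Theorem 5.1, and Appendix C combines the bounds. Norms and inner products are taken with respect to $dQ_0$. The symbols $\wedge$ and $\vee$ denote minimum and maximum.

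## A CONSTRUCTION AND UPPER BOUNDS

### A.1 Two elementary lemmas

**Lemma A.1 (PIT displacement; Anonymous, 2027, Lemma A.3).** *If two forecast sequences share $D$ and their excess PITs differ by at most $r$ at every exceedance, then their CRSD values differ by at most $r$.*

*Proof.* The counts satisfy $A'(q-r)\le A(q)\le A'(q+r)$. Also $A'(x)/D\le x+C'$ for all $x\ge0$, and $A'(x)/D\ge x-C'$ for all $x\le1$. Hence $C\le C'+r$, and symmetry finishes the proof. □

**Lemma A.2 (Clipping is a projection).** *Let $Y\sim G$, let $P=\operatorname{clip}(G;l,m)$ for bounded measurable functions $l\le m$, and let $l\le F\le m$. Then*
$$\mathbb E[s(F,Y)-s(P,Y)]\ge\|F-P\|_2^2 .$$
*If $G$ has density at most $\Lambda$ with respect to $Q_0$, then for $\delta>0$,*
$$\mathbb P\{|F(Y)-P(Y)|>\delta\}\le\Lambda\delta^{-2}\,\mathbb E[s(F,Y)-s(P,Y)].$$

*Proof.* The expectation equals $\|F-G\|_2^2-\|P-G\|_2^2$. Pointwise, $(F-P)(P-G)\ge0$, which gives the first claim. The second follows from Markov's inequality. □

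### A.2 Tests that the clipped truth passes

Within a cell, define the continuous nondecreasing function
$$c=\frac{\kappa Q_0+d}{1+d}.$$
In the *randomized case*, set $(\theta,\overline c,\underline c)=(1,1,0)$. In the *deterministic case*, set $(\theta,\overline c,\underline c)=(1+d,c,c)$. By (1) and the identity $(1+d)(1-c)=1-\kappa Q_0$, every combination $F$ satisfies, in both cases,
$$F\le\theta\,(b\wedge\overline c),\qquad 1-F\le\theta\,\big(1-(a\vee\underline c)\big). \tag{5}$$

For a dyadic interval $I\subset[0,1]$ of length $|I|\le1/2$, write $\operatorname{avg}_I$ for the average over $r\in I$. Define two *tests* of a local PIT $z$ at position $y$:
$$\xi_I^-(z,y)=\operatorname{avg}_I\big[\mathbf 1\{z\wedge\overline c(y)\le r\}-r-(1-r)\mathbf 1\{b(y)\wedge\overline c(y)\le r\}\big],$$
$$\xi_I^+(z,y)=\operatorname{avg}_I\big[r\,\mathbf 1\{a(y)\vee\underline c(y)\le r\}-\mathbf 1\{z\vee\underline c(y)\le r\}\big].$$
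Both are continuous on $[0,1]^2$ and take values in $[-1,1]$.

**Lemma A.3 (The clipped truth).** *Let $G$ be a CDF on $[0,1]$, possibly with atoms. Let $U$ be uniform, and put $Y=G^{-1}(U)$, $F^G=\operatorname{clip}(G;a,b)$ and $Z=\operatorname{clip}(U;a(Y),b(Y))$. For all $I$ and $k$,*
$$\mathbb E\,\xi_I^\pm(Z,Y)\le0,\qquad \mathbb E\,e^{2\{s(F^G,Y)-s(Q_k,Y)\}}\le1 .$$

*Proof.* Since $Z\ge U\wedge b(Y)$, the event $\{Z\wedge\overline c(Y)\le r\}$ is contained in the union of $\{U\le r\}$ and $\{(b\wedge\overline c)(Y)\le r\}$. These two events are nested, because $(b\wedge\overline c)(Y)$ is a nondecreasing function of $U$. If the second has probability $g$, their union has probability $r\vee g\le r+(1-r)g$.

Similarly, $Z\le U\vee a(Y)$. So $\{Z\vee\underline c(Y)\le r\}$ contains the intersection of the nested events $\{U\le r\}$ and $\{(a\vee\underline c)(Y)\le r\}$. If the second has probability $g'$, the intersection has probability $r\wedge g'\ge rg'$. Averaging over $I$ proves the first claim.

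Put $V=\|F^G-Q_k\|_2^2$. By Lemma A.2, $s(F^G,Y)-s(Q_k,Y)$ has mean at most $-V$. It equals a constant minus $2\int_Y^1(F^G-Q_k)\,dQ_0$, so its range has length at most $2\sqrt V$. Hoeffding's lemma bounds the logarithm of the exponential moment by $-2V+2^2(2\sqrt V)^2/8=0$. □

### A.3 Choosing one forecast

**Lemma A.4 (One date).** *Let $\Psi(F,z,y)$ be a countable convex combination of the functions*
$$1,\qquad e^{2\{s(F,y)-s(Q_k,y)\}},\qquad 1+|I|\,\xi_I^\pm(z,y).$$
*For every $\varepsilon>0$ there is a random continuous CDF $F$ with $a\le F\le b$ such that $\mathbb E\,\Psi(F,F(y),y)\le1+\varepsilon$ for every $y$. In the deterministic case, $F$ can be taken nonrandom.*

*Proof.* Put $\Phi(F,u,y)=\Psi(F,\operatorname{clip}(u;a(y),b(y)),y)$, which lies in $[0,e^2]$. The series of tests converges uniformly. For $[0,1]$-valued $F,F'$ we also have
$$|s(F,y)-s(F',y')|\le2\|F-F'\|_1+|Q_0(y)-Q_0(y')|.$$
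Thus $\Phi$ is uniformly continuous in $(F,u,y)$, with the $L^1$ distance on $F$.

*A fixed point.* Let $y_i=i/M$ for $0\le i\le M$. For a probability vector $g=(g_0,\dots,g_M)$, let $G$ have mass $g_i$ at $y_i$. Put $G_i=G(y_i)$, $G_{-1}=0$, and
$$\psi_i(g)=\int_0^1\Phi(F^G,\,G_{i-1}+\omega g_i,\,y_i)\,d\omega .$$
Each $\psi_i$ is continuous, and Lemma A.3 gives $\sum_ig_i\psi_i(g)\le1$.

Following Nash (1951), consider the continuous map
$$g_i\mapsto\frac{g_i+(\psi_i(g)-1)_+}{1+\sigma(g)},\qquad \sigma(g)=\sum_i(\psi_i(g)-1)_+ .$$
Brouwer's theorem gives a fixed point, at which $g_i\sigma=(\psi_i-1)_+$. If $\sigma>0$, then $\psi_i>1$ whenever $g_i>0$, contradicting $\sum_ig_i\psi_i\le1$. Hence all $\psi_i\le1$ there. To make the choice measurable, take the first rational probability vector $g$, in a fixed enumeration, with $\max_i\psi_i(g)<1+\varepsilon/3$.

*Interpolation.* Choose any $u_i\in[G_{i-1},G_i]$ and any continuous nondecreasing $T$ with $T(y_i)=u_i$. Then $F=\operatorname{clip}(T;a,b)$ is a continuous CDF in the envelope, and $\Psi(F,F(y),y)=\Phi(F,T(y),y)$.

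On $[y_{i-1},y_i)$, both $T$ and $G$ lie in $[u_{i-1},u_i]$. Therefore
$$\|F-F^G\|_1\le\max_i\{Q_0(y_i)-Q_0(y_{i-1})\}.$$
By uniform continuity, we can fix $M$ in advance so large that, for all these choices,
$$\Phi(F,u_{i'},y)\le\Phi(F^G,u_{i'},y_{i'})+\varepsilon/3\qquad\text{for }y\in[y_{i-1},y_i],\ i'\in\{i-1,i\}. \tag{6}$$

*Randomized case.* Draw $\omega$ uniformly from $[0,1]$ and put $u_i=G_{i-1}+\omega g_i$. Cut each grid interval into $M'\ge3e^2/\varepsilon$ equal pieces, and draw an independent uniform index $\lambda\in\{1,\dots,M'\}$. Let $T$ rise linearly on the $\lambda$th piece of each grid interval and be flat elsewhere.

A fixed $y$ is interior to a chosen piece with probability at most $1/M'$. Otherwise $T(y)=u_{i'}$ for an adjacent index $i'$ that depends on $\lambda$ but not on $\omega$. Averaging (6) over $\omega$ gives
$$\mathbb E\,\Phi(F,T(y),y)\le1+2\varepsilon/3+e^2/M'\le1+\varepsilon .$$

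*Deterministic case.* As a function of $z$, each test is nonincreasing on $[0,c(y)]$ and nondecreasing on $[c(y),1]$. The same holds for $u\mapsto\Phi(F,u,y)$. Indeed, on either side of $c(y)$, the clipping map either stays on that side or is constant.

Take $u_i=\operatorname{clip}(c(y_i);G_{i-1},G_i)$. This point minimizes $\Phi(F^G,\cdot,y_i)$ on $[G_{i-1},G_i]$, so $\Phi(F^G,u_i,y_i)\le\psi_i(g)$. Let $T$ interpolate linearly. For $y\in[y_{i-1},y_i]$ we have $T(y)\in[u_{i-1},u_i]$. The shape of $\Phi$ and (6) then give
$$\Phi(F,T(y),y)\le\max\{\Phi(F,u_{i-1},y),\Phi(F,u_i,y)\}\le1+2\varepsilon/3.\qquad\square$$

### A.4 Proof of Theorem 4.1

*The rule.* We keep two kinds of accounts.

- The account of candidate $k$ starts at $\pi_k/2$. At each exceedance it is multiplied by $e^{2\{s(F,y)-s(Q_k,y)\}}$.
- The account $(j,I,\pm)$ starts at $|I|^2/(4J)$. At each exceedance in cell $j$ it is multiplied by $1+|I|\,\xi_I^\pm(F(y),y)$.

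Their total $W_t$ is finite, and $W_0=1$. If the outcome at date $t$ falls in cell $j$, then $W_t/W_{t-1}=\Psi(F,F(y),y)$ for a function $\Psi$ as in Lemma A.4, known before the outcome. In each cell, issue the CDF from that lemma with $1+\varepsilon_t=2^{2^{-t}}$. A non-exceedance leaves the accounts unchanged.

The process $W_t/\prod_{t'\le t}(1+\varepsilon_{t'})$ is a nonnegative supermartingale, and the product is at most two. By Ville's maximal inequality, $\sup_tW_t\le2/\beta$ with probability at least $1-\beta$. In the deterministic case, $W_t\le2$ on every path.

*Regret.* Since $W_n\ge(\pi_k/2)e^{2\{L_A(n)-L_k(n)\}}$, we obtain (3). The bound in expectation follows from $\mathbb EW_n\le2$ and Jensen's inequality.

*Calibration.* Work on the event $\sup_tW_t\le2/\beta$. Fix $n$, a cell $j$ and a dyadic length $\ell\le1/2$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, every test with $|I|=\ell$, summed over the exceedances in cell $j$, is at most
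$$S=\ell N+\ell^{-1}\log\{8J/(\beta\ell^2)\}.$$

Let $n_i(r)$ count the exceedances in cell $j$ whose local PIT under sequence $i$ is at most $r$. Let $n_<$ count the exceedances in earlier cells, and put $\phi_i(r)=(n_<+n_i(r))/D-q_{j-1}$. Local PITs lie in $(0,1]$, so $e_i(q_{j-1}+h_ju)=\phi_i(u)-h_ju$ for $u\in[0,1]$. Consequently,
$$\phi_B(r)\le h_jr+C_B\quad(r\ge0),\qquad \phi_B(r)\ge h_jr-C_B\quad(r\le1). \tag{7}$$

If $u\le1-\ell$, choose a dyadic $I\subset[u,u+2\ell]\cap[0,1]$ of length $\ell$. By (5), $b\wedge\overline c\le r$ implies that the local PIT of $B$ is at most $\theta r$. The bound on $\xi_I^-$ therefore gives
$$n_A(u)\le\operatorname{avg}_I\big[r\,n_B(1)+(1-r)\,n_B(\theta r)\big]+S .$$
Together with (7), this yields
$$\phi_A(u)\le C_B+h_j\operatorname{avg}_I[r+\theta r(1-r)]+S/D .$$

If $u\ge\ell$, choose instead $I\subset[u-2\ell,u]\cap[0,1]$. By (5), a local PIT of $B$ that is at most $1-\theta(1-r)$ implies $a\vee\underline c\le r$. Since $n_B(0)=0$, the bound on $\xi_I^+$ gives
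$$n_A(u)\ge\operatorname{avg}_I\big[(1-r)\,n_B(0)+r\,n_B(1-\theta(1-r))\big]-S .$$
Hence
$$\phi_A(u)\ge-C_B+h_j\operatorname{avg}_I[r-\theta r(1-r)]-S/D .$$

The functions $r\pm\theta r(1-r)$ are 3-Lipschitz on $[0,1]$, so replacing $r$ by $u$ costs at most $6h\ell$. For $u>1-\ell$, use $\phi_A(u)\le\phi_B(1)\le h_ju+h\ell+C_B$. For $u<\ell$, use $\phi_A(u)\ge\phi_B(0)\ge h_ju-h\ell-C_B$. Taking the infimum over $\ell$ proves (4). The accounts do not involve $B$, so the bound holds for all $B$ at once. □

## B LOWER BOUNDS: PROOF OF THEOREM 5.1

At horizon $n$, put $N=\lfloor pn\rfloor$. The first $n-N$ dates are non-exceedances, and we describe the remaining $N$. Thus $D=N+O(1)$.

The baseline has a uniform tail. We give the support of each cell the linear coordinate in which $Q_0(y)=y$. Fix a cell $j$ with $h_j=h$, called the *main cell*, and put $q^*=q_{j-1}+h/2$. In all other cells, every candidate equals the baseline.

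We use two facts repeatedly. First, a continuous piecewise linear CDF $Q$ on $[0,1]$ with all slopes at least $\kappa$ is a valid transferred source, with $R=(Q-\kappa Q_0)/d$. Second, on a *unanimous date*, when all candidates equal the baseline, the environment can give the rule and all candidates any common excess PIT in $(0,1)$. All their scores then agree.

### B.1 Linear pools: part (a)

Put $\varepsilon=\kappa/24$. Independently at each date, draw $X$ uniformly from $(0,1)$. In the main cell, every raw source is the uniform CDF $R$ on $[X,X+\varepsilon(1-X)]$. With probability $h$, the outcome is at position $X$ of the main cell. Otherwise it follows the baseline conditioned on the other cells. The baseline's excess PITs are iid uniform, so $\mathbb EC_0(n)\to0$.

Write $H=\mathbf 1\{X\le\cdot\}$ and $f=Q_0-R$. We have
$$\|R-H\|_1\le\varepsilon/2,\qquad\|Q_0-H\|_2^2=\{X^3+(1-X)^3\}/3\ge1/12 .$$
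Hence $\|f\|_2^2\ge1/12-\varepsilon\ge1/24$.

The transferred source is $Q_1=R+\kappa f$. A pool with baseline weight $w$ is $F=Q_1+wdf$. On an outcome in the main cell,
$$s(F,X)-s(Q_1,X)\ge2wd\,\langle f,Q_1-H\rangle\ge2wd\,(\kappa\|f\|_2^2-\varepsilon/2)\ge wd\kappa/24 .$$
Other outcomes contribute no regret. A no-regret rule therefore has $\mathbb E\sum w_t=o(N)$, where the sum runs over outcomes in the main cell.

The local PIT on those dates is $(\kappa+wd)X\le\kappa+w$. For $0<\delta<d$, the expected number of these PITs above $\kappa+\delta$ is $o(N)$. Thus
$$\mathbb E\,e_A\big(q_{j-1}+h(\kappa+\delta)\big)\ge h(d-\delta)-o(1).$$
Let $\delta\downarrow0$. □

### B.2 No-regret combinations: part (b)

Fix $u,y_0\in(0,1)$. Let $G^-$ and $G^+$ be the uniform CDFs on $(0,y_0)$ and $(y_0,1)$. Clipping them to $[\kappa y,\kappa y+d]$ gives
$$P^-(y)=\min\{G^-(y),\kappa y+d\},\qquad P^+(y)=\max\{G^+(y),\kappa y\}.$$
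Both have all slopes at least $\kappa$.

Independently at each date, draw a sign, which is $-$ with probability $u$ and $+$ otherwise. With probability $h$, the outcome then falls in the main cell with law $G^-$ or $G^+$, according to the sign. Otherwise it follows the baseline conditioned on the other cells. Let $Q$ interpolate $(0,0)$, $(y_0,u)$ and $(1,1)$ linearly. A candidate that always uses $Q$ in the main cell has iid uniform excess PITs, so its expected CRSD tends to zero.

Source 1 uses $P^+$ on $+$ dates. We complete the construction in two ways. Any source not mentioned equals the baseline.

1. Take $y_0=u=1-\gamma$, so that $Q$ is the baseline. Make the $-$ dates unanimous.
2. For $\kappa>1/2$, take $u=1/2$ and $y_0=1-1/(2\kappa)$. The slopes of $Q$ are $1/(2y_0)>1$ and $\kappa$. Let source 2 always use $Q$, and let source 1 use $P^-$ on $-$ dates.

On $-$ dates with an outcome in the main cell, the rule's local PIT is at most $u$. This follows from unanimity in the first construction, and from $F(y)\le\kappa y_0+d=1/2$ in the second.

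By Lemma A.2, the conditional expected excess score over source 1 is nonnegative for each sign and cell. No-regret makes the sum of these expectations $o(N)$. The second part of that lemma then shows that $|F(Y)-P^+(Y)|>\delta$ on only $o(N)$ of the $+$ dates in the main cell, in expectation. With $\mu=(1-u)\,\mathbb P_{G^+}\{P^+(Y)\le u\}$, we obtain, for small $\delta>0$,
$$\mathbb E\,e_A\big(q_{j-1}+h(u+\delta)\big)\ge h(\mu-\delta)-o(1).$$

In the first construction, $P^+(Y)\le u$ means $Y\le\min\{u+u(1-u),\,u/\kappa\}$. So
$$\mu=u\min\{1-u,d/\kappa\}=\gamma(1-\gamma).$$
This proves the baseline bound. For $\kappa\le1/2$ it equals $1/4$, which also proves the second bound in that range.

In the second construction, $U=G^+(Y)$ is uniform and $\kappa Y=(1+U)/2-d$. So $P^+(Y)\le1/2$ means $U\le\min\{1/2,2d\}$, and $\mu=\min\{1/4,d\}$. This construction uses only $\kappa Q_0\le F\le\kappa Q_0+d$, as claimed after Theorem 5.1. □

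### B.3 Arbitrary combinations: part (c)

Put $m=\min\{d,1/2\}$ and $T=\lfloor mhN\rfloor$. Take $T$ equally spaced points $z$ in $(1/2-m,1/2)$. For each, place one outcome at $y=z/(1-m)\in(0,1)$ in the main cell, and arrange
$$Q_1(y)=z,\qquad Q_2(y)=z+m.$$
Both values lie in $[\kappa y,\kappa y+d]$ because $1-m\ge\kappa$, so piecewise linear sources realize them. Let $\alpha$ be the number of these dates on which the rule's local PIT is at most $1/2$.

There are two continuations, indexed by $k\in\{1,2\}$. Continuation $k$ has $N-T$ unanimous dates, whose excess PITs evenly fill the complement of the interval covered by source $k$. Then $C_k(n)\to0$. In continuation 1, $A_A(q^*)=A_1(q^*)-(T-\alpha)$. In continuation 2, $A_A(q^*)=A_2(q^*)+\alpha$.

The law of $\alpha$ is the same in both. In one of them, therefore, $\mathbb EC_A(n)\ge mh/2-o(1)$. □

### B.4 Deterministic combinations: part (d)

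Put
$$\tau=\Big\lceil\frac{dhN+1}{K-1}\Big\rceil,\qquad N_0=N-\tau,\qquad\eta=1/N .$$
Since $dh<1$, $N_0$ grows linearly in $N$. Call the excess levels $(i-1/2)/N_0$, $1\le i\le N_0$, *slots*. A slot in the main cell is *low* if its local level lies in $(1/2-d/2,1/2)$. It is *high* if that level lies in $(1/2,1/2+d/2)$. There are $dhN_0/2+O(1)$ slots of each kind, and their total number $m$ is at most $dhN+1\le(K-1)\tau$.

*Phase 1: outcomes at the rule's median.* Each source keeps its own list of used slots. At each date, source $k$ is offered one low slot and one high slot, with local levels $l_k$ and $r_k$. The offered slots are unused whenever possible.

Divide $[1/2-\eta,1/2+\eta]$ into $K$ equal pieces. On this interval, let $R_k$ equal $(l_k-\kappa/2)/d$ before the $k$th piece and $(r_k-\kappa/2)/d$ after it, with linear interpolation on the piece. Both values lie in $(0,1)$. Extend $R_k$ linearly to zero at $1/2-2\eta$ and to one at $1/2+2\eta$.

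Every candidate is below $1/2$ at $1/2-\eta$ and above $1/2$ at $1/2+\eta$. So is the rule's CDF $F$, which the environment can compute in advance. By continuity, some $y$ between these points has $F(y)=1/2$. Make this the outcome.

Say that source $k$ is *hit* if $y$ is interior to the $k$th piece. At most one source is hit per date. A source that is not hit has local PIT within $\eta$ of $l_k$ or $r_k$, according to the side of its piece on which $y$ lies. It marks that slot as used.

Stop when some source with at most $\tau$ hits has used all its low slots or all its high slots. This happens within $m+\tau\le N$ dates. Indeed, by then some source has at most $(m+\tau)/K\le\tau$ hits, and hence at least $m$ dates without a hit, which exhausts one kind of slot.

Let $k$ be a source that triggers the stop. It has not reused a slot, since otherwise the phase would have stopped earlier. Assume that it has used all the high slots. In the other case, reflect Phase 2 below and count PITs from above.

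*Phase 2, used only for no-regret rules.* Let $T=\kappa hN_0/2+O(1)$ be the number of slots in the main cell with local level in $[1/2+d/2,1]$. Mark them as used by source $k$. Play $T$ dates with iid outcomes uniform on $(1/2,1)$ in the main cell.

Source $k$ uses $R_k(y)=\min\{2y,1\}$. Its local PITs $\kappa Y+d$ are uniform on $(1/2+d/2,1)$. By the Glivenko–Cantelli theorem, their counts match those of the $T$ slots uniformly, up to an expected error $o(N)$.

Every other source uses $P(y)=\max\{2y-1,\kappa y\}$. This is the outcome law clipped to $[\kappa y,\kappa y+d]$.

*Phase 3: completion.* Play one unanimous date for each slot that source $k$ has not used. Then add arbitrary unanimous dates until there are $N$ exceedances. These added dates and the hits of source $k$ number exactly $\tau$. Its remaining $N_0$ PITs match the slots, up to the displacement $\eta$ and the sampling error of Phase 2. Hence
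$$\mathbb EC_k(n)\le\tau/N+o(1). \tag{8}$$

*The rule's count.* On the date that fills any slot at or below $q^*$, the rule's excess PIT is at most $q^*$. The same holds on the date that fills any high slot. This gives $(q^*+dh/2)N_0-O(1)$ such PITs, with no condition on the score.

If the rule is no-regret, compare it with a source $k'\ne k$. In Phase 1, $Q_{k'}(x)$ equals $\kappa x$ for $x<1/2-2\eta$ and $\kappa x+d$ for $x>1/2+2\eta$. By (1), no combination is closer to $\mathbf 1\{y\le x\}$ at these points. The rule thus gains at most $4\eta$ per date on source $k'$, and at most $4$ in total. In Phase 3 the scores agree. Its expected excess score over $P$ in Phase 2 is therefore $o(N)$.

In Phase 2, $\mathbb P\{P(Y)\le1/2\}=\min\{1/2,d/\kappa\}$. By Lemma A.2, the expected number of the rule's local PITs at most $1/2+\delta$ in this phase is at least
$$T\min\{1/2,d/\kappa\}-o(N)=hN_0\min\{\kappa/4,d/2\}-o(N).$$
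Moreover, $d/2+\min\{\kappa/4,d/2\}=\min\{d,(1+d)/4\}$. For either value of $\rho$ in the theorem, we have shown that
$$\mathbb EA_A(q^*+h\delta)\ge(q^*+\rho h)N_0-o(N).$$

Since $\rho\le1/2$, we have $q^*+\rho h\le1$. Thus $\mathbb EC_A(n)\ge\rho h-h\delta-\tau/N-o(1)$. Subtract (8), use $\tau/N\to dh/(K-1)$, and let $\delta\downarrow0$. □

## C PROOF OF THEOREM 3.1

Theorem 5.1 supplies all the lower bounds, since the radius is at least the baseline radius.

By (1) and Lemma A.1, every combination rule has radius at most $dh$. No-regret linear pools exist, because exponential weighting has sublinear regret for bounded convex losses (Cesa-Bianchi & Lugosi, 2006, Chapter 2). This settles both statements about linear pools.

For the rules of Theorem 4.1, we have $D=pn$, $N\le n$ and $C_A(n)\le1/p$. Taking $\ell$ of order $n^{-1/2}$ shows that $\Delta_n(1/n)\to0$ uniformly over environments. By (3) and (4), both rules are no-regret and have radius at most $\theta h/4$. Together with the bound $dh$, this completes the no-regret column.

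The midrange $F=(a+b)/2$ is within $d/2$ of every candidate. By Lemma A.1, this deterministic rule has radius at most $dh/2$. Taking the better of it and the randomized rule completes the last column.

Finally, consider the baseline radius of the randomized rule. By (1), in every cell,
$$\phi_0\big(1-(1-u)/\kappa\big)\le\phi_A(u)\le\phi_0(u/\kappa).$$
Applying (7) to the baseline gives
$$-C_0-h(1-u)d/\kappa\le e_A(q_{j-1}+h_ju)\le C_0+hud/\kappa .$$
Combine each side with (4), again taking $B$ to be the baseline. The baseline radius is then at most
$$h\max_{u\in[0,1]}u\min\{1-u,d/\kappa\}=\gamma(1-\gamma)h.\qquad\square$$
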